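\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}

\title{\bf\Large Simplifying Inference for Mediator Distribution Shifts\\ via Repeated Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disparities between two groups can be studied by asking how outcomes would change if one group had the other's mediator distribution. Ou, He, Benkeser, and Nabi proved that one-step estimators of such quantities are asymptotically normal when specified pairs of nuisance functions are estimated accurately enough. We give a simpler proof of their theorem, with the same estimators and the same assumptions.

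Each estimator turns out to be a composition of two or three ordinary augmented inverse probability weighting (AIPW) steps. An AIPW step carries a regression from one group to the whole population, and subtracting the step's input leaves the other group. The theorem then follows by repeating the classical double robustness identity, with no expansion of the estimator's remainder. Multiple robustness and efficiency follow from the same bound.
\end{abstract}

%######################################
\section{Introduction}
%######################################

Understanding a racial disparity in health requires knowing how much of it would remain if modifiable factors were distributed equally across groups \cite{vr,jv}. Ou et al.\ \cite{ou} studied this question for healthcare expenditures, with four ordered mediators: socioeconomic status, insurance access, health behaviors, and health status. Their confidence intervals rest on one result \cite[Theorem~3.1]{ou}, which establishes root-$n$ asymptotic normality of one-step estimators whose nuisance functions may converge slowly.

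These estimators descend from the triply robust estimator of Tchetgen Tchetgen and Shpitser \cite{ts}, its formulation through treatment odds \cite{zv}, and Zhou's extension to several ordered mediators \cite{zhou}. The main task in their analysis is to bound the bias caused by nuisance estimation. Ou et al.\ do so by computing it exactly. For each of their two types of estimand, they show that a hybrid of fitted weights and true regressions is unbiased, subtract this hybrid, and regroup the resulting weighted terms into products of errors. A remainder calculation also underlies the recent longitudinal extension \cite{ohn}, and Kawato \cite{kawato} uses a similar hybrid to express the bias through imbalances between successive weights.

A more abstract route is the mixed bias formula of Chernozhukov et al.\ \cite{cnss}, which covers general nested regressions. That formula is compact, but it pairs a regression error with the error of an entire cumulative weight. Its rate conditions therefore link the baseline propensity score to the outcome regression, a requirement that the theorem of Ou et al.\ does not impose.

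In this paper, we factor the estimator before analyzing it. The factors are familiar. One is the augmented inverse probability weighting (AIPW) transformation \cite{rrz,rv}. The other is the correction used for effects on the treated \cite{hahn}, whose connection to direct effects appears in \cite{lendle}. Iterating AIPW transformations is also an established idea for longitudinal treatments \cite{luedtke,rrb}, and that work is the closest precedent for our argument. The longitudinal recursion, however, multiplies successive treatment indicators. Here successive regressions use opposite values of the same indicator $R$, so that product would be $R(1-R)=0$. We get around this by keeping the indicator inside the pseudo-outcome and passing from one group to the other by subtraction.

We make two contributions. First, we represent the estimators of \cite{ou} as compositions of AIPW steps and subtractions. Second, we use the representation to derive the full theorem from the double robustness identity for a single regression. The theorem and that identity are known; to our knowledge, this reduction of the one to the other is new.

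Section~\ref{sec:data} fixes notation. Section~\ref{sec:method} presents the estimands, the representation, and the theorem. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:conclusion} closes the paper. The complete proof of the theorem occupies Appendices~\ref{app:est} and~\ref{app:inf}.

%######################################
\section{Data structure and notation}
\label{sec:data}
%######################################

The data are $n$ independent copies of $O=(X,R,M_1,\dots,M_4,Y)\sim P$, consisting of covariates, a binary group indicator, four possibly multivariate mediators, and an integrable outcome. Put
\[
Z_0=X,\qquad Z_j=(X,M_1,\dots,M_j),\qquad g_j=P(R=1\mid Z_j),\qquad \pi=g_0 .
\]
We take $0<g_j<1$ almost surely, so that a regression within one group is also defined for the other. We write $P_n$ for the sample average and $\|\cdot\|$ for the $L^2(P)$ norm. Hats denote fitted functions, with $\hat g_0=\hat\pi$. Both $PU$ and $\E[U\mid\cdot\,]$ integrate over $O$ with all fitted functions held fixed.

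%######################################
\section{Disparity definition, representation, and estimation}
\label{sec:method}
%######################################

\subsection{Definition of disparity components}
\label{subsec:def}

The disparity components in \cite{ou} are contrasts of means of the form
\[
\int y\,dP(y\mid z_4,R=r_0)\prod_{j=1}^4 dP(z_j\mid z_{j-1},R=r_j)\,dP(z_0).
\]
The outcome-attributed disparity involves the mean $\gamma_{R\to Y}$, in which only $r_0$ equals one. The $k$-th mediator-attributable disparity involves $\gamma_{R\to M_k\leadsto Y}$, in which only $r_k$ equals one. Merging consecutive integrals taken in the same group gives $\gamma=P\sC$ in both cases, where
\begin{align*}
\gamma_{R\to Y}:&\quad \mu=\E[Y\mid Z_4,R=1],\quad \sC=\E[\mu\mid X,R=0];\\
\gamma_{R\to M_k\leadsto Y}:&\quad \mu=\E[Y\mid Z_k,R=0],\quad \sB=\E[\mu\mid Z_{k-1},R=1],\\
&\quad \sC=\E[\sB\mid X,R=0].
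\end{align*}
In \cite{ou} these regressions are called $\mu_4,\sC_{\mu_4}$ and $\mu_k,\sB_k,\sC_{\sB_k}$. We treat one estimand at a time and omit the subscripts. For $k=1$, the function $\sB$ depends only on $X$, so $\sC=\sB$ whichever group is used in the last regression.

\subsection{Estimation by repeated augmentation}
\label{subsec:est}

Let $Q$ collect the regressions and group probabilities. With common factors pulled out, the one-step estimators of \cite{ou} are $\gamma^+(\hat Q)=P_n\hat h$, where
\begin{equation}
\label{eq:direct}
\hat h=\hat\sC+\frac{1}{1-\hat\pi}\Big[(1-R)(\hat\mu-\hat\sC)+\frac{1-\hat g_4}{\hat g_4}\,R\,(Y-\hat\mu)\Big]
\end{equation}
for $\gamma_{R\to Y}$, and
\begin{multline}
\label{eq:mediated}
\hat h=\hat\sC+\frac{1}{1-\hat\pi}\Big[(1-R)(\hat\sB-\hat\sC)\\
+\frac{1-\hat g_{k-1}}{\hat g_{k-1}}\Big\{R\,(\hat\mu-\hat\sB)+\frac{\hat g_k}{1-\hat g_k}(1-R)(Y-\hat\mu)\Big\}\Big]
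\end{multline}
for $\gamma_{R\to M_k\leadsto Y}$. Let $h$ be the same expression without hats, and let $\Phi(Q)=h-\gamma$. The fitted version $\Phi(\hat Q)$ is $\hat h$ minus the plug-in estimate of $\gamma$.

Every regression in Section~\ref{subsec:def} has the form $f=\E[V\mid Z_j,I=1]$, with $I$ equal to $R$ or $1-R$. Table~\ref{tab:steps} lists these ingredients, together with the fitted value $\hat q$ of $q=\E[I\mid Z_j]$.

\begin{table}[ht]
\centering
\caption{The regressions $f=\E[V\mid Z_j,I=1]$ behind each estimand.}
\label{tab:steps}
\medskip
\begin{tabular}{lccccc}
\toprule
Estimand & $f$ & $V$ & $j$ & $I$ & $\hat q$\\
\midrule
$\gamma_{R\to Y}$ & $\mu$ & $Y$ & $4$ & $R$ & $\hat g_4$\\
 & $\sC$ & $\mu$ & $0$ & $1-R$ & $1-\hat\pi$\\
\midrule
$\gamma_{R\to M_k\leadsto Y}$ & $\mu$ & $Y$ & $k$ & $1-R$ & $1-\hat g_k$\\
 & $\sB$ & $\mu$ & $k-1$ & $R$ & $\hat g_{k-1}$\\
 & $\sC$ & $\sB$ & $0$ & $1-R$ & $1-\hat\pi$\\
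\bottomrule
\end{tabular}
\end{table}

\begin{definition}
For a row of Table~\ref{tab:steps} and a random variable $U$, the \textit{augmentation} of $U$ and its \textit{increment} are
\[
A_fU=\hat f+\frac{U-I\hat f}{\hat q},\qquad D_fU=A_fU-U .
\]
\end{definition}

When $U=IV$, the variable $A_fU$ is the usual AIPW pseudo-outcome. More generally, if $U$ stands in for one group's share $If$ of the regression, then $A_fU$ stands in for all of $f$. The increment $D_fU$ then stands in for the other group's share $(1-I)f$, which is the input needed by the next row. To measure the error in this process, let
\[
\varepsilon=\sum P\big|(\hat g_j-g_j)(\hat f-f)\big|,
\]
where the sum runs over the two or three rows belonging to the estimand.

\begin{proposition}
\label{prop:main}
The functions in \eqref{eq:direct} and \eqref{eq:mediated} are, respectively,
\begin{equation}
\label{eq:factor}
\hat h=A_{\sC}D_\mu(RY)\qquad\text{and}\qquad \hat h=A_{\sC}D_{\sB}D_\mu\big((1-R)Y\big).
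\end{equation}
Suppose that the true and fitted probabilities involved lie in $[\delta,1-\delta]$ for some $\delta>0$, and that the fitted regressions are integrable. Then
\begin{equation}
\label{eq:bias}
|P\hat h-\gamma|\le K\varepsilon
\end{equation}
for a constant $K$ that depends only on $\delta$.
\end{proposition}

Appendix~\ref{app:est} contains the proof. For inference we use the regularity conditions of \cite[Appendix~S2.3]{ou}, making explicit that the limiting variance is finite:
\begin{itemize}
\item[(R1)] The fitted probabilities lie in $[\delta,1-\delta]$ for a fixed $\delta>0$.
\item[(R2)] With probability tending to one, $\Phi(\hat Q)-\Phi(Q)$ lies in a fixed $P$-Donsker class. Moreover, $\|\Phi(\hat Q)-\Phi(Q)\|=o_P(1)$ and $\|\Phi(Q)\|<\infty$.
\end{itemize}
We say that a nuisance estimate has \textit{rate index} $a>0$ if its $L^2(P)$ error is $o_P(n^{-1/a})$.

\begin{theorem}[Ou, He, Benkeser, and Nabi]
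\label{thm:main}
Let (R1) and (R2) hold, and consider either of the following cases.
\begin{enumerate}
\item The estimand is $\gamma_{R\to Y}$, and $\hat\pi,\hat\sC,\hat g_4,\hat\mu$ have rate indices $a,c,b_4,m_4$ with
\[
\tfrac1a+\tfrac1c\ge\tfrac12,\qquad \tfrac1{b_4}+\tfrac1{m_4}\ge\tfrac12 .
\]
\item The estimand is $\gamma_{R\to M_k\leadsto Y}$ for some $k\in\{1,2,3,4\}$, and $\hat\pi,\hat\sC,\hat g_{k-1},\hat\sB,\hat g_k,\hat\mu$ have rate indices $a,d_k,b_{k-1},l_k,b_k,m_k$ with
\[
\tfrac1a+\tfrac1{d_k}\ge\tfrac12,\qquad \tfrac1{b_{k-1}}+\tfrac1{l_k}\ge\tfrac12,\qquad \tfrac1{b_k}+\tfrac1{m_k}\ge\tfrac12 .
\]
\end{enumerate}
Then $\gamma^+(\hat Q)-\gamma=P_n\Phi(Q)+o_P(n^{-1/2})$, and
\[
\sqrt n\,\big(\gamma^+(\hat Q)-\gamma\big)\ \to^d\ \mathcal N\big(0,\ \E[\Phi^2(Q)]\big).
\]
\end{theorem}

Appendix~\ref{app:inf} contains the proof. There is one rate condition for each row of Table~\ref{tab:steps}, and none that links different rows. For instance, the first case allows errors $o_P(n^{-1/10})$ in both $\hat\pi$ and $\hat\mu$, provided that the errors in $\hat\sC$ and $\hat g_4$ are $o_P(n^{-2/5})$. A bound containing $\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|$ would not cover this situation.

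Proposition~\ref{prop:main} also recovers two further properties established in \cite{ou}.

\begin{corollary}
\label{cor:main}
Suppose that the true probabilities $g_j$ lie in $[\delta,1-\delta]$.
\begin{enumerate}
\item Assume (R1) and $(P_n-P)\hat h=o_P(1)$. If, in each row, one of $\|\hat g_j-g_j\|$ and $\|\hat f-f\|$ is $o_P(1)$ and the other is $O_P(1)$, then $\gamma^+(\hat Q)$ is consistent.
\item If $\|\Phi(Q)\|<\infty$, then $\Phi(Q)$ is the efficient influence function of $\gamma$ in the nonparametric model.
\end{enumerate}
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}. It plays no part in the proof of the theorem.

%######################################
\section{Discussion}
\label{sec:discussion}
%######################################

The simplification concerns the bias, which is the only part of the theorem specific to mediation. The proof in \cite[Appendix~S2.3]{ou} uses two unbiasedness calculations and two remainder expansions, with cancellations among terms that carry up to three fitted probabilities. Here a single identity, \eqref{eq:dr}, does this work, and it involves one probability and one regression. Once the factorization has been read off, products of weights never appear again. There is no hybrid nuisance vector, as in \cite{ou,kawato}, and no Riesz representer to identify, as in \cite{cnss}. The pairing of rates is also explained in advance: two nuisance functions are paired when they belong to the same AIPW step.

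The argument has three limitations. \textit{First,} subtraction identifies the other group only because $R$ is binary, as it is in each pairwise comparison of \cite{ou}. \textit{Second,} we obtain a bound on the bias, whereas their calculation also gives its signed value. \textit{Third,} the concluding empirical process step is the standard one that they also use. Like them, we assume the Donsker and rate conditions and do not verify them for particular learners.

%######################################
\section{Conclusion}
\label{sec:conclusion}
%######################################

One-step estimators for mediator distribution shifts are built from ordinary AIPW steps joined by subtraction. Their asymptotic normality, multiple robustness, and efficiency can therefore be derived from the double robustness of a single step.

%######################################
\newpage
\appendix
\setcounter{section}{0}
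\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf SUPPLEMENTARY MATERIALS}
\end{center}

\section{Proofs}

\subsection{Estimation claims}
\label{app:est}

This subsection proves Proposition~\ref{prop:main}.

\medskip
\noindent\textbf{The factorization.} By definition,
\[
D_fU=(1-I)\hat f+\frac{1-\hat q}{\hat q}\,(U-I\hat f).
\]
Hence the square bracket in \eqref{eq:direct} is $D_\mu(RY)-(1-R)\hat\sC$. For \eqref{eq:mediated}, put $U_1=D_\mu((1-R)Y)$ and $U_2=D_{\sB}U_1$. The braces equal $U_1-R\hat\sB$, so the square bracket equals $U_2-(1-R)\hat\sC$. In both cases, the definition of $A_{\sC}$ now gives \eqref{eq:factor}.

\medskip
\noindent\textbf{The bias bound.} All variables below are integrable, since $P|f|\le P|V|/\delta$ in each row. Write
\[
U\approx_j U'\qquad\text{if}\qquad P\big|\E[U-U'\mid Z_j]\big|\le K\varepsilon,
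\]
where $K$ depends only on $\delta$ and may change between occurrences. These relations can be added and subtracted. By Jensen's inequality, $U\approx_\ell U'$ implies $U\approx_j U'$ whenever $j\le\ell$.

\begin{lemma}
\label{lem:step}
Fix a row of Table~\ref{tab:steps}. If $U\approx_\ell IV$ for some $\ell\ge j$, then
\[
A_fU\approx_j f\qquad\text{and}\qquad D_fU\approx_j(1-I)f .
\]
\end{lemma}

\begin{proof}
Both $IV$ and $If$ have conditional mean $qf$ given $Z_j$, so $U\approx_j If$. The definition of $A_f$ gives the double robustness identity
\begin{equation}
\label{eq:dr}
A_fU-f=\frac{(U-If)+(\hat q-I)(\hat f-f)}{\hat q}.
\end{equation}
Here $\hat q$, $\hat f$, and $f$ are functions of $Z_j$, and $\hat q\ge\delta$. Conditioning on $Z_j$ turns $\hat q-I$ into $\hat q-q=\pm(\hat g_j-g_j)$. Thus $A_fU\approx_j f$. Subtracting $U\approx_j If$ proves the second claim.
\end{proof}

Apply the lemma to the rows in order, starting from $U=IY$ in the first row. For the two estimands, this gives
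\begin{gather*}
D_\mu(RY)\approx_4(1-R)\mu\quad\Longrightarrow\quad \hat h\approx_0\sC,\\
U_1\approx_k R\mu\quad\Longrightarrow\quad U_2\approx_{k-1}(1-R)\sB\quad\Longrightarrow\quad \hat h\approx_0\sC .
\end{gather*}
Since $P\sC=\gamma$, taking expectations proves \eqref{eq:bias}. \qed

\subsection{Inference claims}
\label{app:inf}

We use one standard fact about empirical processes \cite[Lemma~19.24]{vdv}: if random functions $u_n$ lie in a fixed $P$-Donsker class with probability tending to one and $\|u_n\|=o_P(1)$, then $(P_n-P)u_n=o_P(n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $g_j$ involved is an $L^2(P)$ limit of functions with values in $[\delta,1-\delta]$, so it also lies in that interval almost surely. Each $\hat f$ is integrable once $\|\hat f-f\|<\infty$, which holds with probability tending to one. Proposition~\ref{prop:main} therefore applies. Used with $\hat Q=Q$, for which $\varepsilon=0$, it gives $Ph=\gamma$. Hence $P\Phi(Q)=0$ and
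\[
\gamma^+(\hat Q)-\gamma=P_n\Phi(Q)+(P_n-P)(\hat h-h)+(P\hat h-\gamma).
\]
The function $\hat h-h$ differs from $\Phi(\hat Q)-\Phi(Q)$ by a constant, which $P_n-P$ removes. The middle term is thus $o_P(n^{-1/2})$ by (R2) and the fact above. For the last term, \eqref{eq:bias}, the Cauchy--Schwarz inequality, and the rate conditions give
\[
|P\hat h-\gamma|\le K\sum\|\hat g_j-g_j\|\,\|\hat f-f\|=o_P(n^{-1/2}).
\]
The central limit theorem applied to $P_n\Phi(Q)$ completes the proof.
\end{proof}

\subsection{Robustness and efficiency claims}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In part 1, Cauchy--Schwarz gives $\varepsilon=o_P(1)$. By \eqref{eq:bias},
\[
\gamma^+(\hat Q)-\gamma=(P_n-P)\hat h+(P\hat h-\gamma)=o_P(1).
\]

For part 2, we use the known device of reading a gradient off a second-order bias bound; see, for example, \cite{kbw}. Let $dP_t=(1+ts)\,dP$, where $Ps=0$, $|s|\le1$, and $|t|\le\delta/8$. A subscript $t$ denotes a quantity computed under $P_t$. For integrable $W$ and any conditioning variables,
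\[
\E_t[W\mid\cdot\,]=\frac{\E[(1+ts)W\mid\cdot\,]}{\E[1+ts\mid\cdot\,]},
\qquad\text{so}\qquad
\big|\E_t[W\mid\cdot\,]-\E[W\mid\cdot\,]\big|\le4|t|\,\E\big[|W|\mid\cdot\,\big].
\]
Taking $W=R$ shows that $|g_{j,t}-g_j|\le4|t|\le\delta/2$. Taking $W=V_t$ in a row of Table~\ref{tab:steps} shows that
\[
P|f_t-f|\le\delta^{-1}\big(4|t|\,P|V_t|+P|V_t-V|\big).
\]
Starting from $V_t=V=Y$, we obtain $P|f_t-f|=O(|t|)$ in every row.

Now apply \eqref{eq:bias} with $P_t$ as the true law, $Q$ as the fitted functions, and $\delta/2$ in place of $\delta$. Since $dP_t/dP\le2$, we have $\varepsilon=O(t^2)$. Together with $Ph=\gamma$, this yields
\[
\gamma_t=P_th+O(t^2)=\gamma+t\,P\{\Phi(Q)s\}+O(t^2).
\]
Thus the mean-zero function $\Phi(Q)$ is a gradient of $\gamma$. The scores $s$ span a dense subspace of the mean-zero functions in $L^2(P)$, so $\Phi(Q)$ is the efficient influence function.
\end{proof}

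\end{document}
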